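# Lower Bounds for Invariant Groundings of FO and FO(ID) Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Grounding with bounds produces propositional theories with two structural properties. They are *invariant* under the automorphisms of the input, and their models correspond *one-to-one* to the solutions. We prove unconditional limits on every method that keeps these properties. The method may introduce arbitrary auxiliary atoms and need not preserve unit propagation.

For a Boolean combination of conjunctive queries and a complete input with $n$ elements, the smallest invariant one-to-one grounding has size $\Theta(n^k)$, where $k-1\ge 1$ is the least treewidth with which the theory can be written. This holds even if the grounding contains inductive definitions. If the theory only forbids patterns, an asymptotically smaller invariant grounding must represent some solution $2^{\Omega(n)}$ times. For a forbidden clique, grounding with bounds is optimal among invariant one-to-one groundings, up to a constant factor, on a fixed blow-up of every input.

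We then drop the one-to-one requirement, for clausal groundings, binary predicates and complete inputs. Invariance alone forces size $\Omega(n^3)$ for transitivity and for every forbidden pattern whose core contains a cycle. For functionality and for acyclicity, the optimal size is $\Theta(n^2\log n)$.

## 1. Introduction

A grounder turns a first-order theory and a finite input structure into a propositional theory, which is then passed to a solver. Wittocx, Mariën, and Denecker (2010) showed how to shrink its output by computing *bounds*. These are formulas over the input vocabulary that identify instances of a subformula that are certainly true or certainly false. They proved that suitable bounds never enlarge the grounding of a satisfiable FO problem. This leaves open how much smaller the result could be with better bounds, a better formulation of the theory, or auxiliary predicates.

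**Example 1.** The running example of Wittocx et al. asks for a subgraph $Sub$ of a given graph $Edge$ such that

$$\forall x\forall y\forall z\ (Sub(x,y)\wedge Sub(x,z)\supset y=z). \tag{1}$$

With bounds, one clause remains for each pair of edges with a common source. On the complete graph with $n$ vertices, this is of order $n^3$.

A human encoder would number the vertices and use a sequential counter of size $O(n^2)$. That encoding treats indistinguishable vertices differently, which no formula over the input vocabulary can do. Alternatively, one can let the solver guess the numbering. This gives size $O(n^2\log n)$ and treats all vertices alike, but every solution is now represented many times.

We will see that the bounds $n^3$ and $n^2\log n$ are both tight for clausal encodings of their kind. Moreover, a clausal encoding that treats all vertices alike and has size $n^{3-\varepsilon}$ must represent some solution $n^{\Omega(n)}$ times.

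The example separates two properties of grounding with bounds. The first is that its output is *invariant* under the automorphisms of the input. The second, which Wittocx et al. require explicitly, is that it is *one-to-one*: each solution corresponds to exactly one propositional model. We study all groundings with these properties, however they are computed. Size is the number of occurrences of literals. The main results are as follows.

- For Boolean combinations of conjunctive queries on complete inputs, no invariant one-to-one grounding is asymptotically smaller than the one obtained by minimizing the number of variables and sharing subformulas. For forbidden patterns, this remains true if each solution may be represented $2^{o(n)}$ times (Theorem 6).
- For a forbidden pattern with pairwise adjacent elements, take any input and replace each element by a suitable constant number of copies. On the result, grounding with bounds is within a constant factor of the best invariant one-to-one grounding (Theorem 10).
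- For binary predicates and complete inputs, invariant clausal groundings of transitivity and of cyclic forbidden patterns have size $\Omega(n^3)$, however many models they have (Theorem 13). For these constraints, the cost of invariance is an additive term of order $n^3$ (Corollary 15).

Table 1 lists some consequences. It also shows that both assumptions matter. Our lower bounds do not apply to grounders that use an order on the domain.

| Constraint on $Sub$ | Invariant and one-to-one | Invariant | One-to-one |
|---|---|---|---|
| sentence (1) | $\Theta(n^3)$ | $\Theta(n^2\log n)$ | $O(n^2)$ |
| transitive | $\Theta(n^3)$ | $\Theta(n^3)$ | $O(n^{2.81})$ |
| no triangle | $\Theta(n^3)$ | $\Theta(n^3)$ | $O(n^{2.81})$ |
| no $k$-clique | $\Theta(n^k)$ | $\Omega(n^3)$, $O(n^{k'})$ | $O(n^{k'})$ |
| some $k$-clique | $\Theta(n^k)$ | $O(n^2)$ | $O(n^{k'})$ |

Table 1: Smallest clausal groundings on complete inputs, for fixed $k\ge4$ and $k'=k-0.19\lfloor k/3\rfloor$

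Section 2 fixes the model. Section 3 treats one-to-one groundings, and Section 4 groundings of arbitrary multiplicity. Related work and conclusions follow.

## 2. Preliminaries

Throughout, the theory is fixed. Constants in asymptotic notation may depend on it, and $n$ is assumed to be large enough in terms of it.

### 2.1 Groundings

Let $T$ be a theory over a finite vocabulary $\tau$ of predicates of positive arity. The input vocabulary $\sigma$ has a predicate $Edge_P$ of the same arity for each $P\in\tau$. Given a finite $\sigma$-structure $I$ with domain $D$, a *solution* is a model $M$ of $T$ with domain $D$ such that $P^M\subseteq Edge_P^I$ for every $P$.

The input is *complete* if each $Edge_P$ contains all tuples. In that case every model of $T$ on $D$ is a solution, and every permutation of $D$ is an automorphism of $I$.

A *ground theory* $G$ consists of clauses and propositional definitions. A definition has one rule for each of its defined atoms, and the body of that rule is a conjunction or a disjunction of literals. Clauses and bodies are treated as sets. As usual in FO(ID), an assignment satisfies a definition if it equals the well-founded model determined by its values on the other atoms. $G$ is *clausal* if it has no definitions.

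The atoms of $G$ are the *domain atoms* $P(\overline d)$, for $P\in\tau$ and $\overline d$ over $D$, together with any *auxiliary* atoms that occur in $G$. An *occurrence* is a pair $(C,\ell)$, where $C$ is a clause or rule and $\ell$ is one of its literals, heads included. The *size* $|G|$ is the number of occurrences.

**Definition 1.** $G$ is a *grounding* of $T$ for $I$ if the restrictions of its models to the domain atoms are exactly the solutions. A model that restricts to $M$ is an *extension* of $M$. The *multiplicity* of $G$ is the largest number of extensions of a solution. $G$ is *one-to-one* if every solution has exactly one extension.

**Definition 2.** $G$ is *invariant* if the action $P(\overline d)\mapsto P(\pi\overline d)$ of $\mathrm{Aut}(I)$ extends to a group action on all atoms that maps clauses to clauses and each definition to itself.

The group then acts on the models of $G$, by $(\pi N)(\pi x)=N(x)$.

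**Example 2.** Express the problem by any FO(ID) theory, possibly with auxiliary symbols. Insert bounds, ground, and simplify. Then convert the result to the form above by naming instances of subformulas, which costs a constant factor.

Every auxiliary atom has the form $X(\overline d)$, where $X$ is a symbol or a subformula. An automorphism $\pi$ can therefore act by $X(\overline d)\mapsto X(\pi\overline d)$. A bound holds for $\overline d$ exactly when it holds for $\pi\overline d$, so the grounding is invariant. The same is true for bounds written with counting, fixpoints or second-order quantifiers.

Suppose the names are introduced by equivalences, or by rules inside definitions. Then the grounding is one-to-one whenever each solution determines the auxiliary symbols. In particular, this holds for the method of Wittocx et al.

### 2.2 Patterns

We write $Q\to M$ if there is a homomorphism from $Q$ to $M$, and $[Q]$ for the conjunctive query that expresses this. Disjoint union is denoted by $+$. Two distinct elements of a structure are *adjacent* if they occur in a common fact. Connectedness, cycles and the treewidth $\mathrm{tw}(Q)$ refer to the resulting graph.

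A *pattern* is a finite connected $\tau$-structure with at least one fact, all of whose endomorphisms are automorphisms. Every Boolean conjunctive query is equivalent to a conjunction of queries $[Q]$ with $Q$ a pattern.

If $Q$ is a pattern, $p:C\to Q$ is a homomorphism and $Q\to C$, then $p$ has a *section*: a homomorphism $h:Q\to C$ with $p\circ h=\mathrm{id}$. Indeed, for any $g:Q\to C$ we can take $h=g\circ(p\circ g)^{-1}$.

**Definition 3.** A *pattern theory* is a Boolean combination of queries $[Q]$. It is *negative* if it is a conjunction of negated conjunctive queries. Its *width* is the least $k$ such that it is equivalent, on finite structures, to a Boolean combination of queries $[Q]$ for patterns with $\mathrm{tw}(Q)<k$.

For a pattern $Q$, both $[Q]$ and $\neg[Q]$ have width $\mathrm{tw}(Q)+1$. To see this, take any equivalent combination and form the disjoint union of its patterns that map to $Q$, together with an isolated element. The combination cannot distinguish this union from $Q$. Hence $Q\to Q'\to Q$ for one of its patterns $Q'$, and so $Q'\cong Q$.

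**Lemma 4.** *Let $T$ be a pattern theory of width $k\ge2$. There are a pattern $Q$ with $\mathrm{tw}(Q)\ge k-1$ and a possibly empty structure $B$ such that one of the following holds.*

1. *For all nonempty $C\to Q$: $B+C\models T$ iff $Q\not\to C$.*
2. *For all nonempty $C\to Q$: $B+C\models T$ iff $Q\to C$.*

*If $T$ is negative, the first case holds.*

*Proof.* Let $\mathcal P$ be the set of patterns in $T$, up to isomorphism, partially ordered by $\to$. For each structure $M$, the set $\mathcal P(M)=\{Q\in\mathcal P\mid Q\to M\}$ is downward closed. Since patterns are connected, every downward closed set arises in this way, from the disjoint union of its members and an isolated element. The truth value of $T$ in $M$ is a function $f(\mathcal P(M))$.

Call a pattern *wide* if its treewidth is at least $k-1$. Suppose that $f(X)=f(X\setminus\{Q\})$ whenever $Q$ is a wide maximal element of a downward closed set $X$. Repeatedly deleting such elements leaves the downward closure of the members of $X$ that are not wide. Then $f(X)$ depends only on those members, and $T$ has width less than $k$.

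So $f(X)\ne f(X\setminus\{Q\})$ for some such $X$ and $Q$. Let $B$ be the disjoint union of $X\setminus\{Q\}$. For $C\to Q$, the set $\mathcal P(B+C)$ is $X$ if $Q\to C$, and $X\setminus\{Q\}$ otherwise. If $T$ is negative, then $f$ is antitone, which gives the first case. □

### 2.3 Supports

We use the following consequence of Theorem 5.2A of Dixon and Mortimer (1996).

**Lemma 5.** *Fix $k$ and let $n=|D|$ be large enough. Suppose that $\mathrm{Alt}(D)$ acts on a set, and that the orbit of $x$ has fewer than $\binom nk$ elements. Then there is a set $S\subseteq D$ with $|S|<k$ such that every even permutation fixing $S$ pointwise fixes $x$, and every even permutation fixing $x$ maps $S$ to itself.*

The set $D\setminus S$ is the only large orbit of the stabilizer of $x$, so $S$ is unique. We call it the *support* $\mathrm{supp}(x)$. It follows that $\mathrm{supp}(\pi x)=\pi\,\mathrm{supp}(x)$, and that enlarging a stabilizer can only shrink the support. In particular, the support of an occurrence contains the supports of its clause and its atom. The support of a domain atom is its set of arguments.

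## 3. One-to-One Groundings

In this section, predicates have arbitrary arity and groundings may contain definitions.

**Theorem 6.** *Let $T$ be a pattern theory of width $k\ge2$, and consider the complete input with $n$ elements.*

1. *$T$ has an invariant, one-to-one, clausal grounding of size $O(n^k)$.*
2. *Every invariant one-to-one grounding of $T$ has size at least $\binom nk$.*
3. *If $T$ is negative, every invariant grounding of size less than $\binom nk$ has multiplicity $2^{\Omega(n)}$.*

The lower bounds rest on the fact that a unique extension inherits the automorphisms of its solution. From such an extension, we assemble a model of the grounding that does not correspond to a solution. We first remove definitions, and then describe the assembly.

### 3.1 Eliminating Definitions

The following translation increases the size, but it does not increase the largest support.

**Lemma 7.** *For every invariant grounding $G$ there is an invariant clausal grounding $G'$ of the same multiplicity, such that the stabilizer of each occurrence of $G'$ contains the stabilizer of some occurrence of $G$.*

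*Proof.* Consider a definition with $q$ defined atoms, and fix the values of the other atoms. Let $X_0=\emptyset$. Let $X_{i+1}$ be the least fixpoint of the rules when negated defined atoms are evaluated in $X_i$. By the alternating fixpoint characterization (Van Gelder, 1993), $X_{2q}$ is the set of true atoms of the well-founded model, and $X_{2q+1}$ is the set of atoms that are not false.

For each defined atom $P$, introduce atoms $P_{i,j}$ for $0\le i\le2q+1$ and $0\le j\le q$. Make $P_{i,j}$ false if $i=0$ or $j=0$. Otherwise, make it equivalent to the body of $P$, with $R$ replaced by $R_{i,j-1}$ and $\neg R$ by $\neg R_{i-1,q}$ for each defined atom $R$. Then $P_{i,q}$ is true exactly when $P\in X_i$. Replace the definition by these formulas and by $P\equiv P_{2q,q}$ and $P\equiv P_{2q+1,q}$. The new atoms are uniquely determined, so the multiplicity is unchanged.

Write each equivalence as one long clause and one binary clause per body literal, and put $\pi P_{i,j}=(\pi P)_{i,j}$. Each new occurrence is determined by one occurrence in the rule for $P$, together with indices that the group does not move. This gives the claim about stabilizers. □

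### 3.2 Changing the Parity

We use a version of the construction of Cai, Fürer, and Immerman (1992). Let $Q$ be a pattern with at least two elements, and let $(V,E)$ be its graph.

For $v\in V$, let $A_v$ be the product of $\mathbb F_2^2$ with the group of even-weight vectors over $\mathbb F_2$ indexed by the edges at $v$. Put $A_X=\prod_{v\in X}A_v$ for $X\subseteq V$, and $A=A_V$. Define $\partial:A\to\mathbb F_2^E$ by

$$\partial a(uv)=a_u(uv)+a_v(uv),$$

and let $Z$ be its kernel. Write $1_e$ for the unit vector of an edge $e$. An edge *touches* $X$ if it has an endpoint in $X$.

For $t\in\mathbb F_2^E$, the structure $Q_t$ has one *part* $D_v$, a copy of $A_v$, for each $v\in V$. Its facts are obtained as follows. Take a fact $P(v_1,\dots,v_r)$ of $Q$ and choose $d_v\in D_v$ for each element $v$ in it. Include $P(d_{v_1},\dots,d_{v_r})$ if $d_u(uv)+d_v(uv)=t(uv)$ for all distinct $u,v$ in the fact.

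Mapping $D_v$ to $v$ gives $Q_t\to Q$. The group $A$ acts on the parts by translation, and $a$ maps $Q_t$ onto $Q_{t+\partial a}$. A nonzero element of $A_v$ moves every element of $D_v$. It is an even permutation, because $|D_v|$ is divisible by four.

**Lemma 8.**

1. *If $X\subseteq V$ is connected and the edges $e,f$ touch $X$, then $\partial a=1_e+1_f$ for some $a\in A_X$.*
2. *The image of $\partial$ is the set of vectors of even weight.*
3. *$Q\to Q_t$ iff $t$ has even weight.*

*Proof.* If $e$ and $f$ share a vertex $v\in X$, take $a_v=1_e+1_f$. In general, add such vectors along a walk through $X$. This proves (1). Every $\partial a$ has even weight because every $a_v$ does, so (2) follows from (1) with $X=V$.

Finally, $Q\to Q_t$ iff the map $Q_t\to Q$ has a section. A section is the same as an $a\in A$ with $\partial a=t$. This proves (3). □

Now suppose that the parts are disjoint subsets of the domain of an input $I$. Suppose also that all translations, extended by the identity, are automorphisms of $I$. Fix a structure $R$ on the remaining elements and put $M_t=Q_t+R$. For an atom, clause or occurrence $x$ of an invariant grounding, let

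$$S(x)=\{v\in V\mid \text{some element of }A_v\text{ moves }x\}.$$

**Lemma 9.** *Let $G$ be an invariant clausal grounding for $I$ in which $|S(o)|\le\mathrm{tw}(Q)$ for every occurrence $o$. If some $M_{t_0}$ has an extension that is fixed by $Z$, then every $M_t$ is a solution.*

*Proof.* Let $N$ be that extension. If $t$ has the parity of $t_0$, choose $a$ with $\partial a=t+t_0$ and put $N_t=aN$. This does not depend on $a$, since $Z$ fixes $N$. Thus $N_t$ is an extension of $M_t$, and

$$aN_t=N_{t+\partial a}\quad\text{for all }a\in A. \tag{2}$$

Now let $t$ have the other parity. For each edge $e$, we have a model $N^e=N_{t+1_e}$. We combine these models into an extension of $M_t$.

By the theorem of Seymour and Thomas (1993), the graph has a *haven*. This is a map $\beta$ that assigns to each $S\subseteq V$ with $|S|\le\mathrm{tw}(Q)$ a connected component of the graph minus $S$, such that $S\subseteq S'$ implies $\beta(S')\subseteq\beta(S)$. For an atom $x$ that occurs in $G$, define

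$$N^*(x)=N^e(x),\quad\text{where $e$ is any edge touching }\beta(S(x)).$$

Such an edge exists because the graph is connected and has at least two vertices. If $f$ is another one, Lemma 8 gives $a\in A_{\beta(S(x))}$ with $\partial a=1_e+1_f$. This $a$ fixes $x$, so $N^f(x)=N^e(x)$ by (2). Hence $N^*(x)$ is well defined.

If $x$ is a domain atom, $S(x)$ indexes the parts that contain its arguments. The value of $x$ in $M_t$ depends only on the values of $t$ on edges inside $S(x)$, and $e$ is not such an edge. So $N^*(x)$ is the value of $x$ in $M_t$. Give the domain atoms that do not occur in $G$ their values in $M_t$ as well.

It remains to show that $N^*$ satisfies each clause $C$. Choose $e$ touching $\beta(S(C))$, and a literal $\ell\in C$ that is true in $N^e$. Let $x$ be its atom. The set $S((C,\ell))$ equals $S(C)\cup S(x)$, so there is an edge $f$ touching

$$\beta(S(C)\cup S(x))\subseteq\beta(S(C))\cap\beta(S(x)).$$

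Take $a\in A_{\beta(S(C))}$ with $\partial a=1_e+1_f$. Then $a$ fixes $C$, so $a\ell\in C$. By (2), $a\ell$ is true in $N^f$. Since $A$ is abelian, $S(ax)=S(x)$. Thus $f$ touches $\beta(S(ax))$, and $a\ell$ is true in $N^*$. □

### 3.3 Complete Inputs

*Proof of Theorem 6.* (1) A conjunctive query of treewidth less than $k$ can be written with $k$ variables (Kolaitis & Vardi, 2000), and hence so can $T$. Introduce one atom for each subformula and each assignment to its free variables. Define it by an equivalence in terms of its immediate subformulas, and assert the atom for $T$. This grounding has the required properties.

For (2) and (3), let $G$ be invariant with $|G|<\binom nk$. Every orbit of occurrences has fewer than $\binom nk$ elements. By Lemma 7, the same holds in $G'$. So all occurrences of $G'$ have supports of size at most $k-1$.

Take $Q$ and $B$ from Lemma 4. Wherever we place the parts of $Q_t$, the group $A_v$ consists of even permutations of $D_v$. It can therefore move an occurrence $o$ only if $D_v$ meets $\mathrm{supp}(o)$. Hence $|S(o)|\le k-1\le\mathrm{tw}(Q)$, and Lemma 9 applies to $G'$.

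(2) Let $M_t$ consist of $B$, $Q_t$ and isolated elements. By Lemmas 4 and 8, $M_t$ is a solution for exactly one parity of $t$. If $G$ is one-to-one, the unique extension of such a solution is fixed by $Z$, because $Z$ fixes $M_t$. This contradicts Lemma 9.

(3) Fix $t$ of odd weight. Let $M$ consist of $B$, of $m=\Omega(n)$ copies of $Q_t$, and of isolated elements. Since $Q$ is connected, $M$ is a solution by Lemmas 4 and 8. The group $Z^m=Z_1\times\dots\times Z_m$, with one factor per copy, fixes $M$. Let $N$ be an extension of $M$ in $G'$, and let $H$ be its stabilizer in $Z^m$. The index of $H$ is at most the multiplicity $K$.

For an atom $x$ that occurs in $G'$, let $H_x$ be the stabilizer of the restriction of $N$ to the $Z^m$-orbit of $x$. Then $H=\bigcap_xH_x$. If the $i$th copy misses $\mathrm{supp}(x)$, then $Z_i$ fixes $x$. As $Z^m$ is abelian, $Z_i$ then fixes the whole orbit of $x$ pointwise. So $H_x$ contains all but at most $k-1$ of the factors.

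Starting from $Z^m$, intersect with groups $H_x$ as long as this gives a smaller group. Each step at least doubles the index, so we reach $H$ in at most $\log_2K$ steps. If $(k-1)\log_2K<m$, then $H$ contains some $Z_i$. Lemma 9 then shows that replacing the $i$th copy by $Q_0$ gives a solution, contrary to Lemma 4. Hence $K\ge2^{m/(k-1)}$. □

**Example 3.** Let $K_k$ be the loopless complete directed graph on $k\ge2$ vertices. By Theorem 6, invariant one-to-one groundings of $[K_k]$ need size $\Omega(n^k)$. Without the one-to-one requirement, size $O(n^2)$ suffices. Use the clauses $\bigvee_uX_i(u)$ for $i\le k$, and $X_i(u)\wedge X_j(v)\supset Sub(u,v)$ for $i\ne j$ and all $u,v$. So the requirement can raise the exponent by an arbitrary amount.

### 3.4 Optimality of Bounds

Bounds are meant for inputs that are far from complete. Let $T=\{\neg[Q]\}$. Write $\hom(Q,I)$ for the number of homomorphisms from $Q$ to $I$, reading $Edge_P$ as $P$. Write $\nu(I)$ for the number of domain atoms $P(\overline d)$ with $\overline d\notin Edge_P^I$.

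Grounding with the certainly false bound $\neg Edge_P(\overline x)$ for $P(\overline x)$ gives one unit clause per excluded atom and one clause per homomorphism. Its size is $O(\hom(Q,I)+\nu(I))$.

The *blow-up* $J[c]$ of an input $J$ replaces each element $u$ by a class $\{u\}\times\{1,\dots,c\}$. A tuple belongs to a relation of $J[c]$ iff its projection belongs to that relation in $J$.

**Theorem 10.** *Let $Q$ be a pattern with $k\ge2$ pairwise adjacent elements. There is a constant $c$ such that, for every input $J$, every invariant one-to-one grounding of $\neg[Q]$ for $I=J[c]$ has size $\Omega(\hom(Q,I)+\nu(I))$.*

Here the classes have constant size, so Lemma 5 does not apply. We use an elementary substitute.

**Lemma 11.** *Let $H$ be a subgroup of a finite product of nonabelian finite simple groups. If $j$ of the factors are not contained in $H$, then $H$ has index at least $2^{j/2}$.*

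*Proof.* Dividing out the other factors, we may assume that the product is $\Gamma_1\times\dots\times\Gamma_j$. Let $H_i=H\cap(\Gamma_i\times\dots\times\Gamma_j)$, and let $L$ be the set of $i$ for which $H_i$ projects onto $\Gamma_i$. The order of $H$ is the product of the orders of these $j$ projections. So the index is at least $2^{j-|L|}$.

By adjusting coordinates in increasing order, we see that $H$ projects onto $\Gamma_L=\prod_{i\in L}\Gamma_i$. Therefore $H\cap\Gamma_L$ is normal in $\Gamma_L$. It is thus a product of factors, and hence trivial. So the index is also at least $|\Gamma_L|\ge2^{|L|}$. □

*Proof of Theorem 10.* Let $G$ be such a grounding. The structure without facts is a solution, and adding an excluded atom to it gives a non-solution. So every excluded atom occurs in $G$, and $|G|\ge\nu(I)$.

Put $c=\sum_v|A_v|\ge8$. Let $\Gamma_u$ be the alternating group on the class of $u$, and let $\Gamma=\prod_u\Gamma_u\subseteq\mathrm{Aut}(I)$. For an occurrence $o$ of $G$, let $U(o)$ be the set of $u$ such that $\Gamma_u$ moves $o$. Since each $\Gamma_u$ is normal, $U$ is constant on the $\Gamma$-orbit of $o$. By Lemma 11, that orbit has at least $2^{|U(o)|/2}$ elements.

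Let $h:Q\to J$ be a homomorphism. Place the parts $D_v$ disjointly, with $D_v$ inside the class of $h(v)$. Let $M_t$ consist of $Q_t$ and isolated elements. All its facts are allowed by $I$, so $M_t$ is a solution exactly when $t$ has odd weight. Its unique extension is then fixed by $Z$.

Since $\mathrm{tw}(Q)=k-1$, Lemma 9 shows that some occurrence of $G'$ is moved by every $A_v$. By Lemma 7, so is some occurrence $o$ of $G$. As $A_v\subseteq\Gamma_{h(v)}$, the image of $h$ lies in $U(o)$.

Summing over one representative $o$ of each orbit, we obtain

$$\hom(Q,J)\le\sum_o|U(o)|^k=O\Big(\sum_o2^{|U(o)|/2}\Big)=O(|G|).$$

Finally, $\hom(Q,I)=c^k\hom(Q,J)$. □

## 4. Groundings of Arbitrary Multiplicity

In this section we drop the one-to-one requirement. All predicates of $\tau$ have arity at most two, and the input is complete with $n$ elements. Auxiliary atoms remain unrestricted.

An extension may now break every symmetry of its solution, so a different argument is needed. We show that in a small invariant grounding, the clauses about a pair of elements can read only a few bits from outside that pair.

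### 4.1 Labels

**Lemma 12.** *Let $G$ be an invariant clausal grounding with $|G|<\binom n3$, and put $b=|G|/\binom n2$. To each model $N$ we can assign a header, a label $\lambda_N(u)$ for each $u\in D$, and a set $W_N$ of at most $b(n+1)$ unordered pairs, with the following properties.*

1. *Headers and labels range over fixed sets of size at most $2^b$.*
2. *$\lambda_{\pi N}(\pi u)=\lambda_N(u)$ for every even permutation $\pi$.*
3. *Let $N$ and $N'$ have the same header. Let $u\ne v$ and $u'\ne v'$ satisfy $\lambda_N(u)=\lambda_{N'}(u')$, $\lambda_N(v)=\lambda_{N'}(v')$ and $\{u,v\}\notin W_N$. In the solution of $N$, give $P(u,v)$ and $P(v,u)$ the values that $P(u',v')$ and $P(v',u')$ have in $N'$, for every binary $P$. The result is a solution.*

We call the operation in (3) *copying* $(u',v')$ to $(u,v)$.

*Proof.* By Lemma 5, all supports have size at most two. Call an atom or clause with a support of size two a *pair atom* or *pair clause*. Since $\mathrm{Alt}(D)$ is transitive on pairs, each pair is the support of at most $b$ occurrences. If a clause has support $\{u,v\}$, so do all its occurrences. Its atoms therefore have supports inside $\{u,v\}$.

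Among the atoms that occur in pair clauses, let $X_\emptyset$ consist of those with empty support, and $X_u$ of those with support $\{u\}$. An atom of $X_u$ is fixed by $\mathrm{Alt}(D\setminus\{u\})$. It thus has an occurrence with support $\{u,v\}$ for every $v\ne u$, which gives $|X_u|\le b$. Similarly, $|X_\emptyset|\le b$.

All even permutations that send $u$ to $v$ induce the same bijection from $X_u$ to $X_v$. We identify the sets $X_u$ through these bijections. Let the header of $N$ be its restriction to $X_\emptyset$, and let $\lambda_N(u)$ be its restriction to $X_u$. This gives (1) and (2).

Call a clause *linking* if it contains a pair atom but is not a pair clause. If a linking clause has support $\{u\}$, its pair atoms have supports containing $u$. By invariance, it has an occurrence with support $\{u,v\}$ for every $v\ne u$. So there are at most $b$ such clauses for each $u$. Similarly, at most $b$ linking clauses have empty support.

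In each linking clause, choose a literal that is true in $N$. Let $W_N$ consist of the supports of the pair atoms among the chosen literals. Then $|W_N|\le b(n+1)$.

For (3), take an even $\pi$ with $\pi u'=u$ and $\pi v'=v$. The models $\pi N'$ and $N$ agree on $X_\emptyset\cup X_u\cup X_v$. Let $N^*$ agree with $\pi N'$ on the atoms with support $\{u,v\}$, and with $N$ elsewhere. On a clause with support $\{u,v\}$, it agrees with $\pi N'$. Each linking clause keeps its chosen literal. No other clause contains a changed atom. So $N^*$ is a model of $G$. □

### 4.2 The Cubic Bound

**Theorem 13.** *Let $T$ be a negative pattern theory of width at least three over predicates of arity at most two, or the theory stating that $Sub$ is transitive. On the complete input, every invariant clausal grounding of $T$ has size $\Omega(n^3)$.*

*Proof.* For some $m=\Omega(n)$, we construct solutions $M_X$ indexed by the sets $X\subseteq\{1,\dots,m\}^2$, with the following property.

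(∗) For all $X$ and $Y$, there are $|X\triangle Y|$ distinct pairs such that copying the facts on any one of them from $M_Y$ into $M_X$ gives a non-solution.

For transitivity, use elements $x_i,y_i,z_i$ for $i\le m$, and leave the other elements isolated. Let $M_X$ have all edges $x_iy_i$, and both edges $y_iz_j$ and $x_iz_j$ for each $(i,j)\in X$. To obtain (∗), use the pair $\{x_i,z_j\}$ for $(i,j)\in X\setminus Y$, and the pair $\{y_i,z_j\}$ for $(i,j)\in Y\setminus X$.

For a pattern theory, take $Q$ and $B$ from Lemma 4. Since $\mathrm{tw}(Q)\ge2$, the graph of $Q$ has a cycle. Choose a spanning tree, an edge $f$ outside it, and a tree edge $e$ on the cycle that $f$ closes. Deleting $e$ from the tree splits $Q$ into connected sets $L$ and $R$, and both $e$ and $f$ join $L$ to $R$.

Let $C_X$ have $m$ copies $L_i$ of the substructure on $L$, and $m$ copies $R_j$ of the substructure on $R$. Between $L_i$ and $R_j$, put all facts that $Q$ has between $L$ and $R$, with one exception. Omit the facts on $e$ if $(i,j)\in X$, and those on $f$ otherwise.

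There is a natural map $C_X\to Q$. By connectedness, a section would map $L$ onto a single $L_i$ and $R$ onto a single $R_j$, which the omitted facts prevent. So $B+C_X$, padded with isolated elements, is a solution $M_X$. For $(i,j)\in X\triangle Y$, the facts missing between $L_i$ and $R_j$ in $M_X$ are present in $M_Y$. Copying them creates a copy of $Q$ and preserves the map to $Q$. By Lemma 4, this proves (∗).

We may assume that the grounding has size less than $\binom n3$. Apply Lemma 12, put $d=b(n+1)$, and choose an extension $N_X$ of each $M_X$. The header and the $n$ labels together take at most $2^d$ values. If they agree for $N_X$ and $N_Y$, all the pairs in (∗) must belong to $W_{N_X}$, so $|X\triangle Y|\le d$. Hence

$$2^{m^2}\le2^d\sum_{i\le d}\binom{m^2}{i}.$$

If $d\le m^2/5$, the entropy bound on binomial sums makes the right side at most $2^{(0.2+0.73)m^2}$, which is too small. Thus $d>m^2/5$, so $b=\Omega(n)$ and the size is $\Omega(n^3)$. □

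At cubic cost, a grounding can guess a numbering of the domain. This is the familiar device from the proof of Fagin's (1974) theorem.

**Proposition 14.** *If a theory over predicates of arity at most two has a clausal grounding of size $s$ on the complete input, it has an invariant clausal grounding of size $s+O(n^3)$.*

*Proof.* Introduce atoms $Pos(u,i)$ for $u\in D$ and $1\le i\le n$. Require that each element has a position and that no two elements share one. This has size $O(n^3)$ and forces a bijection. For each binary $P$, add

$$Pos(v,j)\supset(P(u,v)\equiv P'(u,j)),\qquad Pos(u,i)\supset(P'(u,j)\equiv P''(i,j)).$$

For each unary $P$, add $Pos(u,i)\supset(P(u)\equiv P''(i))$. The atoms $P''$ now describe an isomorphic copy of the structure on $\{1,\dots,n\}$. Impose the given grounding on that copy. Permutations act on the arguments $u$ and $v$. They fix the numbers and the auxiliary atoms of the given grounding. □

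**Corollary 15.** *Let $T$ be as in Theorem 13, and let $s(n)$ be the least size of any clausal grounding of $T$ on the complete input. The least size of an invariant clausal grounding is $\Theta(n^3+s(n))$.*

Any supercubic improvement of Theorem 13 would therefore be a lower bound for unrestricted CNF encodings.

**Example 4.** Strassen's algorithm gives Boolean circuits of size $O(n^{2.81})$ for transitivity and for triangle detection. The reduction of Nešetřil and Poljak (1985) extends this to size $O(n^{k-0.19\lfloor k/3\rfloor})$ for $k$-cliques. Defining one atom per gate yields one-to-one groundings of these sizes.

For $k\ge4$, Proposition 14 turns the latter into invariant groundings of the same order of size and of multiplicity $n!$. So neither hypothesis of Theorem 6(2) can be dropped, even for negative theories.

### 4.3 Logarithmic Factors

We can now justify the claims of Example 1.

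**Theorem 16.** *On the complete input, every invariant clausal grounding of sentence (1) with multiplicity $K$ has size*

$$\Omega\big(n^2\log n+n^3/K^{1/\lfloor n/2\rfloor}\big).$$

*There is an invariant clausal grounding of size $O(n^2\log n)$ and multiplicity $n^{O(n)}$.*

*Proof.* For the upper bound, give each element an identifier and a pointer of $\lceil\log_2n\rceil$ bits each. Require distinct identifiers, using one comparison circuit per ordered pair, with gates defined by equivalences. Require that $Sub(u,v)$ implies that the pointer of $u$ equals the identifier of $v$. Given the solution, only the $O(n\log n)$ bits of identifiers and pointers can vary.

For the lower bound, we may again assume that Lemma 12 applies. Put $m=\lfloor n/2\rfloor$. Let $M$ consist of $m$ disjoint edges $x_iy_i$, and let $N$ be an extension of $M$. The labels split the targets $y_i$ into at most $2^b$ classes. Let their sizes be $m_1,m_2,\dots$, and put $q=\sum_lm_l^2$.

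Suppose that $i\ne j$ and that $y_i$ and $y_j$ have the same label. Copying $(x_i,y_i)$ to $(x_i,y_j)$ violates (1). By Lemma 12 with $N'=N$, the pair $\{x_i,y_j\}$ belongs to $W_N$. Together with the Cauchy–Schwarz inequality, this gives

$$m^2/2^b\le q\le b(n+1)+m.$$

It follows that $b=\Omega(\log n)$, and then that $q=O(bn)$.

Every permutation of the $m$ edges is an even automorphism of $M$. By Lemma 12(2), the images of $N$ under these automorphisms realize $m!/\prod_lm_l!$ different labellings of the targets. The weighted inequality of arithmetic and geometric means gives $\prod_lm_l^{m_l}\le(q/m)^m$. Hence

$$K\ge\frac{m!}{\prod_lm_l!}\ge\frac{(m/\mathrm e)^m}{(q/m)^m}.$$

So $q\ge m^2/(\mathrm eK^{1/m})$, and $b=\Omega(n/K^{1/m})$. □

Finally, we determine how much definitions can save when the multiplicity is unrestricted. The upper bound uses the known method of level numbers (cf. Janhunen, 2004).

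**Proposition 17.** *Every invariant grounding of size $s\ge2$ can be converted into an invariant clausal grounding of size $O(s\log s)$. Consequently, the theories of Theorem 13 need invariant groundings of size $\Omega(n^3/\log n)$ even if definitions are allowed.*

*Proof.* We use the characterization of Hitzler and Wendt (2005), specialized to two-valued assignments. Assign levels to the defined atoms of a definition. Say that a body literal *justifies* the head if it has the truth value of the head and, in case its atom is defined, a lower level. Equal levels are also allowed if the literal is positive and false.

An assignment satisfies the definition iff there are levels with the following two properties. True heads of conjunctions and false heads of disjunctions are justified by all their body literals. Every other head is justified by at least one.

Levels need $O(\log s)$ bits. Introduce these bits for each defined atom, and one comparison circuit for each occurrence in a body. The group acts on the new atoms through its action on the old atoms and occurrences. □

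**Theorem 18.** *On the complete input, the constraint that $Sub$ has no directed cycle has an invariant one-to-one grounding of size $O(n^2)$ with one definition. Its smallest invariant clausal grounding has size $\Theta(n^2\log n)$.*

*Proof.* Ground the sentence $\forall x\,Ok(x)$ and the definition

$$\{\forall x\,(Ok(x)\leftarrow\forall y\,(Sub(y,x)\supset Ok(y)))\}$$

as in Example 2. This has size $O(n^2)$, and Proposition 17 gives the clausal upper bound.

For the lower bound, we may assume that Lemma 12 applies. Let $N$ be an extension of a strict linear order. Suppose that $u$ and $v$ are distinct, are not consecutive, and have the same label. Copying $(v,u)$ to $(u,v)$ reverses their edge and creates a cycle, so $\{u,v\}\in W_N$. There are at least $(n^2/2^b-n)/2$ pairs with equal labels. Hence

$$(n^2/2^b-n)/2\le b(n+1)+n,$$

which gives $b=\Omega(\log n)$. □

## 5. Related Work

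**Grounding** Bounds (Wittocx et al., 2010), lifted unit propagation (Vaezipoor, Mitchell, & Mariën, 2011) and lazy grounding (De Cat, Denecker, Stuckey, & Bruynooghe, 2015) are methods for producing fewer ground formulas. Our results concern what any finished grounding must contain. They do not restrict a method that interleaves grounding with search.

**Lower Bounds for Encodings** For CNF encodings with arbitrary auxiliary atoms, the lower bounds that we know for explicit functions are linear in the number of inputs. Examples are those for parity (Emdin, Kulikov, Mihajlin, & Slezkin, 2022) and for at-most-one (Krapivin, Przybocki, & Subercaseaux, 2026a). Krapivin et al. (2026b) obtain superlinear bounds by counting functions. These works count clauses, whereas we count literals. Stronger explicit bounds follow from monotone circuit complexity when the encoding must support propagation (Bessiere, Katsirelos, Narodytska, & Walsh, 2009). We assume invariance instead and require nothing about propagation.

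**Symmetric Computation** Supports are the main tool in lower bounds for symmetric circuits (Anderson & Dawar, 2017) and symmetric linear programs (Atserias, Dawar, & Ochremiak, 2021). Dawar, Pago, and Seppelt (2026) characterize symmetric algebraic circuits of polynomial orbit size by treewidth. This line of work is the closest to Section 3, and it supplies the standard approach when the auxiliary atoms are the gates of a circuit.

A one-to-one grounding need not compute its auxiliary atoms, so there is no order of evaluation on which to do induction. Lemma 9 replaces that induction. Theorem 6(3) and Section 4 further allow extensions that break the symmetry. To our knowledge, lower bounds of these kinds are new.

**Finite Model Theory** The structures $Q_t$ are due in essence to Cai et al. (1992). Their connection with treewidth was developed by Atserias, Bulatov, and Dalmau (2007) and by Dawar and Richerby (2007). Rossman (2025) applies them to cores to bound the number of variables of a sentence. The observation that a uniquely determined relation is preserved by automorphisms is standard in the study of implicit definability (Kolaitis, 1990).

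The copying argument of Section 4 is in the spirit of the lower bounds for monadic NP (Fagin, Stockmeyer, & Vardi, 1995) and for locally checkable proofs (Göös & Suomela, 2016). In those settings, short labels are part of the model. Lemma 12 derives them from size and invariance.

## 6. Conclusions

We determined the optimal exponent of invariant one-to-one groundings on complete inputs, for all pattern theories of width at least two. For forbidden cliques, we showed that grounding with bounds is optimal in this class on a fixed blow-up of every input. In these cases, stronger bounds, auxiliary predicates and inductive definitions give no further asymptotic improvement. A smaller grounding must either break the symmetry of the input or represent solutions more than once. For clausal groundings of transitivity and triangle-freeness on complete inputs, only the first option helps.

Two questions remain open. For forbidden $k$-cliques with $k\ge4$, the multiplicity needed for a polynomial saving lies between $2^{\Omega(n)}$ and $n!$, and we do not know where. We also do not know the optimal one-to-one exponent for arbitrary FO theories.
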